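# Continuous-time Flows that Interpolate the Rayleigh Quotient Iteration and the Shifted QR Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

The unshifted QR algorithm samples the Toda flow at integer times. A corresponding flow is constructed for the Rayleigh quotient iteration of any real symmetric matrix, or equivalently for the Rayleigh-shifted QR algorithm on Jacobi matrices. Up to signs, and on an open set of full measure, the iteration is analytically conjugate to a translation in each basin of attraction. It is the time-one map of a singular Lax equation whose solutions continue analytically for all time and converge to the same eigenvector as the iterates. When there are at least three distinct eigenvalues, and they are not three equally spaced points, the singularities are unavoidable and no interpolating flow with analytic solutions has a closed-form vector field. An interpolating flow is also constructed for the Francis strategy with any number of shifts, applied to normal Hessenberg matrices with generic spectrum. For almost every real spectrum, one change of variables, defined almost everywhere, makes that algorithm linear.

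**Keywords:** Rayleigh quotient iteration, shifted QR algorithm, Toda flow, Lax equation, linearisation, basins of attraction.

## 1 Introduction

The iterates of the unshifted QR algorithm are the integer-time values of a solution of a Lax equation (Symes, 1982; Deift *et al.*, 1983). In the spectral coordinates of Moser (1975) the reason is simple: a QR step is a translation, and the Toda flow performs that translation at constant speed. This argument allows a fixed shift. It fails when the shift is computed from the current iterate, as it is in the Rayleigh quotient iteration and in practical QR algorithms.

The convergence of these methods on symmetric and normal matrices has been studied through monotone quantities (Parlett, 1974; Batterson & Smillie, 1989; Jiang, 1992; Batterson, 1994; Banks *et al.*, 2021). Pantazis & Szyld (1995) described the basins of the Rayleigh quotient iteration in dimension three, and Leite *et al.* (2013) studied shift strategies as maps of the isospectral manifold. On the continuous-time side, Chu (1986) proposed a flow in the direction of the Rayleigh quotient update. Mahony & Absil (2003) determined its phase portrait, and pointed out that a counterpart of the Toda interpretation was missing for the shifted algorithms. Their flow raises the Rayleigh quotient at a constant rate and does not interpolate the iterates. To my knowledge no interpolating flow has been given since.

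This paper supplies such flows, and shows why they cannot be found by writing down a formula. The flows are singular on a null set, and their solutions are required to pass through the singularities analytically (Definition 2.1). There are three main results.

* For the Rayleigh shift and every real spectrum, explicit coordinates turn the iteration into a translation almost everywhere on each basin. They give an interpolating flow whose solutions run from the bisector of the two extreme eigenvectors to the limit of the iteration (Theorem 4.3).
* For the Rayleigh shift and a real spectrum of $n\ge3$ points, other than three equally spaced points, singularities are necessary. Moreover no interpolating field in the above sense can be built from algebraic functions, real exponentials and logarithms (Proposition 5.1 and Theorem 5.2).
* For any number of Francis shifts and normal matrices with almost any real or complex spectrum, a single chart of full measure reduces the algorithm to a polynomial normal form and yields an interpolating flow. The normal form is linear for almost every real spectrum (Theorem 6.3).

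The constructions rest on the observation that a shifted QR step can be undone without knowing the shift. The Rayleigh shift minimises a second moment of the old spectral measure, and it also minimises a fourth moment of the new one. The inverse step is analytic even across the set where the shift is an eigenvalue, so local normal forms can be spread over the whole phase space. The local arguments adapt the classical theorems of Böttcher (see Milnor, 2006) and of Poincaré and Dulac (see Arnold, 1988). The study of backward orbits resembles Akaike's (1959) analysis of steepest descent.

Section 2 sets up spectral coordinates and defines interpolation. Section 3 proves two lemmas on the inverse step. Section 4 derives the phase portrait for the Rayleigh shift, and Section 5 gives the two obstructions. Section 6 treats multiple shifts, and Section 7 concludes.

## 2 The Toda Flow and the Shifted QR Step

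In this section the QR step and the Lax equations are written in spectral coordinates. Throughout, "analytic" means real analytic.

Fix distinct numbers $\lambda_1,\dots,\lambda_n\in\mathbb C$, $n\ge2$, listed in increasing order if they are real. Let $\mathcal H$ be the set of normal upper Hessenberg matrices with this spectrum and positive subdiagonal. For a real spectrum these are the Jacobi matrices. Let
$$\Delta=\Big\{m\in\mathbb R^n: m_i\ge0,\ \sum m_i=1\Big\},$$
with relative interior $\Delta^\circ$ and vertices $\epsilon_1,\dots,\epsilon_n$. The symbol $\propto$ indicates that a vector is to be normalised to lie in $\Delta$.

To $H\in\mathcal H$, with unit eigenvectors $v_i$, associate the weights $m_i=|e_n^*v_i|^2$. The Arnoldi process recovers $H$ from $m$, and this identifies $\mathcal H$ analytically with $\Delta^\circ$.

Suppose $f(H)=QR$ is invertible and $R$ has positive diagonal. Since $e_n^*Q^*=R_{nn}e_n^*f(H)^{-1}$, the matrix $Q^*HQ\in\mathcal H$ has weights
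$$m_i^+\propto m_i\,|f(\lambda_i)|^{-2}.\tag{1}$$
Take $f=e^{tg}$, with $g$ real on the spectrum, and differentiate at $t=0$. It follows that any differential equation $\dot m=X(m)$ on $\Delta^\circ$ is the Lax equation
$$\dot H=[H,\Pi(g_H(H))],\qquad g_H(\lambda_i)=-\frac{X_i(m)}{2m_i}.\tag{2}$$
Here $\Pi(M)$ is the strictly lower triangular part of $M$ minus the adjoint of that part. The Toda flow that interpolates unshifted QR has $g_H(\lambda)=\log|\lambda|$.

Fix $1\le p<n$. The *Francis strategy* takes $f$ to be the characteristic polynomial $q_m$ of the trailing $p\times p$ block of $H$. This is the monic polynomial of degree $p$ that minimises $|e_n^*q(H)|$ (Banks *et al.*, 2021, Lemma 2.3). Thus it attains
$$V(m)=\min_{q\text{ monic},\ \deg q=p}\ \sum_i m_i|q(\lambda_i)|^2 .$$
On the set $\Delta_p\subset\Delta$ of weights with more than $p$ nonzero entries, $V$ is positive. There $q_m$ is unique, depends rationally on $m$, and is characterised by
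$$\sum_i m_i\,q_m(\lambda_i)\overline{r(\lambda_i)}=0\qquad\text{whenever }\deg r<p.\tag{3}$$
Off $\Delta_p$ one has $V=0$. The shifted QR step is the rational map
$$F(m)_i\propto m_i\,|q_m(\lambda_i)|^{-2},\qquad m\in\mathcal D=\{m\in\Delta^\circ:q_m(\lambda_i)\ne0\text{ for all }i\}.\tag{4}$$

For $p=1$ the root of $q_m$ is the Rayleigh quotient $\rho(m)=\sum\lambda_im_i$. Let $A$ be real symmetric, with distinct eigenvalues $\lambda_i$ and spectral projectors $P_i$. The Rayleigh quotient iteration
$$x_{k+1}=\frac{(A-\rho_kI)^{-1}x_k}{|(A-\rho_kI)^{-1}x_k|},\qquad \rho_k=x_k^TAx_k,\tag{5}$$
acts on the weights $m_i=|P_ix|^2$ by $F$. It preserves the line through each $P_ix$, so nothing is lost by taking $A=\operatorname{diag}(\lambda_i)$.

**Definition 2.1 (interpolating field)** *An* interpolating field *for $F$ is an analytic vector field $X$ on an open set $O\subset\Delta^\circ$ of full measure with the following property. For every $m\in O$ there is an analytic curve $\gamma:\mathbb R\to\Delta$ with $\gamma(0)=m$ such that*

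*i) $\gamma(t)\in O$ outside a closed discrete set of times, and $\dot\gamma(t)=X(\gamma(t))$ whenever $\gamma(t)\in O$;*

*ii) $\gamma(t+1)=F(\gamma(t))$ whenever $\gamma(t)\in\mathcal D$.*

*The curve $\gamma$ is called the* solution *through $m$.*

Because $\gamma$ is analytic, no choice is made when it passes through a singularity.

## 3 Connections between the Shifted QR Step and a Shifted Power Method

In this section $F$ is shown to be invertible, and the orbits of its inverse are described.

For $m\in\Delta_p$ let $\hat q_m$ minimise $\sum m_i|q(\lambda_i)|^4$ over monic polynomials of degree $p$. This cost is strictly convex and coercive, so the minimiser is unique. Set
$$S(m)_i\propto m_i\,|\hat q_m(\lambda_i)|^2.\tag{6}$$
For $p=1$ this is the shifted power step $x\mapsto(A-\sigma I)x$, where $\sigma$ minimises $|(A-\sigma I)^2x|$. A map on $\Delta_p$ is called analytic if it extends analytically near each point to the affine hull of $\Delta$.

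**Lemma 3.1 (inversion)**

*i) $S$ is an analytic map from $\Delta_p$ to $\Delta_p$, and $q_{S(m)}=\hat q_m$.*

*ii) $F$ is an analytic diffeomorphism from $\mathcal D$ onto $\mathcal D'=\{m\in\Delta^\circ:S(m)\in\Delta^\circ\}$, with inverse $S$.*

*iii) $V(m)\le\sum m_i|\hat q_m(\lambda_i)|^2\le V(S(m))$. If $V(S(m))=V(m)$, then $S(m)=m$ and $|q_m|$ is constant on the support of $m$.*

**Proof** The minimiser $\hat q=\hat q_m$ is characterised by
$$\sum_i m_i|\hat q(\lambda_i)|^2\,\hat q(\lambda_i)\overline{r(\lambda_i)}=0\qquad\text{whenever }\deg r<p.\tag{7}$$
The vector in Eq. 6 is nonzero because $\hat q$ has at most $p$ roots. If its support had at most $p$ points, some $r$ of degree less than $p$ would agree with $\hat q$ there, contradicting Eq. 7. Hence $S(m)\in\Delta_p$, and Eq. 7 is Eq. 3 for $S(m)$.

The second derivative of the quartic cost at $\hat q$ in a direction $r\neq0$ is at least $4\sum m_i|\hat q(\lambda_i)|^2|r(\lambda_i)|^2$. This is positive since $S(m)\in\Delta_p$. The implicit function theorem gives analyticity, and i) follows.

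Let $m\in\mathcal D$ and $m'=F(m)$. Then $m'_i|q_m(\lambda_i)|^2$ is proportional to $m_i$, so $q_m$ satisfies Eq. 7 for $m'$. Therefore $\hat q_{m'}=q_m$ and $S(m')=m$. Conversely, if $m'\in\mathcal D'$ then $q_{S(m')}=\hat q_{m'}$ has no root in the spectrum, and $F(S(m'))=m'$. This proves ii).

The first inequality in iii) is the definition of $V$. The second is the Cauchy–Schwarz inequality, because
$$V(S(m))=\frac{\sum m_i|\hat q(\lambda_i)|^4}{\sum m_i|\hat q(\lambda_i)|^2}.$$
Equality forces $|\hat q|$ to be constant on the support of $m$. Then $S(m)=m$ and $q_m=\hat q$. $\triangle$

Read in forward time, iii) is the known monotonicity of $V$ (Parlett, 1974; Jiang, 1992; Batterson, 1994).

Let $q_*$ be a monic polynomial of degree $p$ minimising $\max_i|q(\lambda_i)|$. Denote the minimum by $c$, and let $E=\{i:|q_*(\lambda_i)|=c\}$. The minimax theorem gives $\max_\Delta V=c^2$. Call $m$ *extremal* if $V(m)=c^2$. Since $\sum m_i|q_*(\lambda_i)|^2\le c^2$, a weight is extremal exactly when it is supported in $E$ and satisfies Eq. 3 with $q_*$ in place of $q_m$. In particular $q_*$ is unique. It is the *Chebyshev polynomial* of the spectrum.

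**Lemma 3.2 (backward orbits)**

*i) If $S^k(m)\in\Delta^\circ$ for all $k\ge0$, then every limit point of $S^k(m)$ is extremal.*

*ii) If the spectrum is real and $p=1$, then $S^k(m)\to\frac12(\epsilon_1+\epsilon_n)$ uniformly on compact subsets of $\Delta^\circ$.*

**Proof** Let $m\in\Delta^\circ$ and $m^k=S^k(m)$. The sequence $V(m^k)$ increases to a limit $c_\infty^2\le c^2$. As an infimum of linear functions, $V$ is upper semicontinuous. The orbit therefore stays in the compact subset $\{V\ge V(m)\}$ of $\Delta_p$.

Any limit point $m'$ satisfies $V(S(m'))=V(m')$. By Lemma 3.1 it is fixed by $S$, and $|q_{m'}|=c_\infty$ on its support. Any other monic polynomial of degree $p$ has a larger mean square for $m'$, and hence a larger maximum on that support. So $q_{m'}$ is determined by the support of $m'$, and the sequence $q_{m^k}$ has finitely many limit points.

Since all limit points of the orbit are fixed, $m^{k+1}-m^k\to0$. Hence $q_{m^k}$ converges to a polynomial $q_\infty$. If $m_i^k>0$ for all $k$, Lemma 3.1 gives
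$$m_i^{k+1}/m_i^k\to|q_\infty(\lambda_i)|^2/c_\infty^2 .$$
The weights are bounded, so $|q_\infty(\lambda_i)|\le c_\infty$. In case i) this holds for all $i$. Therefore $c\le c_\infty$, and i) follows.

In case ii) the root $\sigma$ of $\hat q_{m^k}$ solves $\sum m^k_i(\lambda_i-\sigma)^3=0$. By induction it lies strictly between $\lambda_1$ and $\lambda_n$, and $m_1^k,m_n^k$ stay positive. Thus $|q_\infty|\le c_\infty$ at $\lambda_1$ and $\lambda_n$, and by convexity on the whole spectrum. Again $c_\infty=c$. Dini's theorem makes $V\circ S^k\to c^2$ uniform on compact sets. The compact sets $\{V\ge c^2-\varepsilon\}$ shrink to the only extremal weight, which is $\frac12(\epsilon_1+\epsilon_n)$. $\triangle$

## 4 Phase Portrait of the Rayleigh Quotient Iteration and its Flow

In this section the spectrum is real and $p=1$. The case $n=2$ is considered first as a model for the general construction.

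### 4.1 Case $n=2$

In the coordinate $u=m_2/m_1$ the map $F$ is $u\mapsto u^3$. On the basin $u<1$ of $\epsilon_1$, write $u=e^{-a}$. A step multiplies $a$ by $3$, so it translates $\log a$ by $\log 3$. The interpolating solution is $u(t)=\exp(-3^ta)$. It tends to the bisector $u=1$ as $t\to-\infty$ and to $\epsilon_1$ as $t\to+\infty$.

For $n\ge3$ the error has a direction as well as a size. Its direction will be seen to move by a Toda flow, while its size behaves as it does for $n=2$.

### 4.2 General case

Fix $j$. Vectors $u$ and $w$ below are indexed by $i\ne j$. Put
$$d_i=\lambda_i-\lambda_j,\qquad d=\min_{i\neq j}|d_i|,\qquad B=\operatorname{diag}(b_i),\quad b_i=\frac{d^2}{d_i^2},\qquad \ell(w)=\sum_{i\ne j}\frac{d_i}{d}\,w_i .$$
In the coordinates $u_i=m_i/m_j$ near $\epsilon_j$,
$$F(u)_i=\frac{\delta(u)^2\,u_i}{(d_i-\delta(u))^2},\qquad \delta(u)=\rho-\lambda_j=\frac{d\,\ell(u)}{1+\sum u_i}.$$

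**Lemma 4.1 (normal form at an eigenvector)** *There is an analytic change of coordinates $w=h(u)$ near $0$, with $h(u)_i=u_ih_i(u)$ and $h_i(0)=1$, such that*
$$h\circ F=N\circ h,\qquad N(w)=\ell(w)^2Bw.\tag{8}$$

**Proof** On a small complex ball $F$ is holomorphic and $|F(u)|\le C|u|^3\le|u|/2$. The products below therefore converge uniformly. Define
$$\tilde u_i=u_i\prod_{k\ge0}\big(1-\delta(F^ku)/d_i\big)^{-2}.$$
Then $\tilde u\circ F=(\delta/d)^2B\tilde u$.

If $\ell(u)=0$, then $\delta(u)=0$ and $F(u)=0$, so $\tilde u=u$. Hence $\ell(\tilde u)$ is divisible by $\ell(u)$, and the quotient equals $1$ at the origin. On a smaller ball one may therefore write $\delta/d=\kappa\,\ell(\tilde u)$, with $\kappa$ holomorphic and $\kappa(0)=1$. The function
$$\beta=\prod_{k\ge0}(\kappa\circ F^k)^{2/3^{k+1}}$$
satisfies $\beta^3=\kappa^2\,(\beta\circ F)$. For $h=\beta\tilde u$ this gives
$$h\circ F=(\beta\circ F)\,\kappa^2\ell(\tilde u)^2B\tilde u=\beta^3\ell(\tilde u)^2B\tilde u=N\circ h .$$
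All these functions are real for real $u$. $\triangle$

The chart $h$ preserves the positive orthant, and $\rho=\lambda_j$ exactly where $\ell(w)=0$.

Let $\ell_\infty(w)=\lim_{t\to\infty}\ell(B^tw)$. If $\lambda_j$ has a unique nearest eigenvalue $\lambda_i$, then $\ell_\infty(w)=\pm w_i$. Otherwise $\ell_\infty(w)=w_{j+1}-w_{j-1}$. The set where $\ell_\infty(w)$ and all $\ell(B^lw)$, $l=0,1,\dots$, are nonzero is open. On it define
$$\Gamma(w)=\sum_{l\ge0}\frac{2}{3^{l+1}}\log|\ell(B^lw)|.$$
Locally the numbers $\ell(B^lw)$ are uniformly bounded away from $0$ and $\infty$, also for nearby complex $w$. So $\Gamma$ is analytic. Directly from the series,
$$\Gamma(sw)=\Gamma(w)+\log s\quad(s>0),\qquad\Gamma(N(w))=3\,\Gamma(w).\tag{9}$$

Write $[w]$ for the ray through a positive vector $w$. The model for the $j$-th basin is the space
$$M_j=\{([w],a):w>0,\ \ell_\infty(w)\neq0,\ a>0\}$$
with the flow
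$$\varphi_t([w],a)=([B^tw],3^ta).$$
Fix an index $i_0$ with $|d_{i_0}|=d$. In the coordinates $\log(w_i/w_{i_0})$ and $\log a$, the flow $\varphi_t$ is a translation at constant velocity. The space $M_j$ is $\mathbb R^{n-1}$, with one invariant hyperplane removed if $\lambda_j$ has two nearest eigenvalues.

Let $R_j$ be the set of $m$ such that all iterates $F^k(m)$ lie in $\mathcal D$, converge to $\epsilon_j$, and satisfy $\ell_\infty(h(F^km))\neq0$ for large $k$. The last condition is automatic when the nearest eigenvalue is unique.

**Lemma 4.2 (coordinates on a basin)** *For $m\in R_j$ let $\rho_k=\rho(F^km)$, and define $\Phi_j(m)=([w],a)$ by*
$$w_i=m_i\prod_{k\ge0}\Big(\frac{\lambda_i-\lambda_j}{\lambda_i-\rho_k}\Big)^2,\qquad a=-\lim_{k\to\infty}3^{-k}\log\big(1-F^k(m)_j\big).\tag{10}$$
*Then $R_j$ is open, $\Phi_j:R_j\to M_j$ is analytic, and $\Phi_j\circ F=\varphi_1\circ\Phi_j$. Moreover there is an analytic map $\Psi_j:M_j\to\Delta_1$ with*
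$$\Psi_j=S\circ\Psi_j\circ\varphi_1,\tag{11}$$
*such that $\Phi_j$ is a diffeomorphism from $R_j$ onto $\Psi_j^{-1}(\Delta^\circ)$ with inverse $\Psi_j$.*

**Proof** Let $m\in R_j$ and put $w^k=h(F^km)$ for large $k$. All $\ell(B^lw^k)$ are nonzero, since the later iterates lie in $\mathcal D$. Together with $\ell_\infty(w^k)\ne0$ this is an open condition, so $R_j$ is open.

The unit vectors $w^k/|w^k|$ converge to a fixed point of $B$ at which $\ell\neq0$. Hence $\Gamma(w^k)-\log|w^k|$ is bounded. Since $w^k\to0$, Eq. 9 shows that $\Gamma(w^k)<0$. By Eqs. 8 and 9 the point
$$\varphi_{-k}\big([w^k],-\Gamma(w^k)\big)\in M_j\tag{12}$$
does not depend on $k$, and it is analytic in $m$. Let $k\to\infty$ and use $h_i(0)=1$ and Eq. 4. This shows that the point in Eq. 12 is given by Eq. 10. The relation $\Phi_j\circ F=\varphi_1\circ\Phi_j$ follows.

For the inverse, put $W([w],a)=e^{-a-\Gamma(w)}w$ wherever $\Gamma(w)$ is defined. By Eq. 9 this depends only on $[w]$ and $a$, and $W\circ\varphi_1=N\circ W$.

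Let $z=([w],a)$ range over a compact subset of $M_j$. As $t\to\infty$, $B^tw$ tends to a point $w_\infty$ near which $\Gamma$ is analytic. So, uniformly for large $t$, the vector $W(\varphi_tz)$ is defined and analytic in $z$, and
$$W(\varphi_tz)=\exp(-3^ta)\Big(\frac{w_\infty}{|\ell_\infty(w)|}+o(1)\Big).\tag{13}$$
For large $k$ the points $h^{-1}W(\varphi_kz)$ thus form an orbit of $F$ in $\mathcal D$. By Lemma 3.1,
$$\Psi_j(z)=S^k\big(h^{-1}W(\varphi_kz)\big)$$
is independent of large $k$, is analytic, and satisfies Eq. 11. By construction $\Psi_j\circ\Phi_j$ is the identity.

Finally suppose $\Psi_j(z)\in\Delta^\circ$. The map $S$ never enlarges a support. Hence Eq. 11 and Lemma 3.1 ii) give, inductively, $\Psi_j(\varphi_kz)=F^k(\Psi_j(z))\in\mathcal D$ for all $k$. So $\Psi_j(z)\in R_j$, and Eq. 12 gives $\Phi_j(\Psi_j(z))=z$. $\triangle$

The next theorem uses one outside result: for a real symmetric matrix, the Rayleigh quotient iteration converges, up to sign, to an eigenvector from every initial vector outside a null set (Batterson & Smillie, 1989).

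**Theorem 4.3 (phase portrait and interpolation)** *Let $\lambda_1<\dots<\lambda_n$ be arbitrary and let $p=1$. Then:*

*i) The disjoint open sets $R_1,\dots,R_n$ together have full measure in $\Delta^\circ$. Each $\Phi_j$ maps $R_j$ diffeomorphically onto an open subset of full measure in $M_j$, and conjugates $F$ to the translation $\varphi_1$.*

*ii) The field $X^+$ on $\bigcup R_j$ obtained by pulling back the generators of the flows $\varphi_t$ is an interpolating field. Its solution through $m\in R_j$ is $\gamma(t)=\Psi_j(\varphi_t\Phi_j(m))$. This curve lies in $R_j$ for all but finitely many $t\ge0$.*

*iii) This solution tends to $\frac12(\epsilon_1+\epsilon_n)$ as $t\to-\infty$. As $t\to+\infty$,*
$$1-\gamma_j(t)=(C+o(1))\exp(-3^ta),$$
*where $a$ is given by Eq. 10 and $C>0$. One has $C=1$ if $\lambda_j$ has a unique nearest eigenvalue.*

*iv) Let $A=\operatorname{diag}(\lambda_i)$, and let $x_0$ be a unit vector with weights in $R_j$. There are an analytic curve $x(t)$ on the sphere with weights $\gamma(t)$, and a diagonal sign matrix $J$, such that $x(k)=J^kx_k$ for all iterates $x_k$ of Eq. 5. In particular $x(2k)=x_{2k}$.*

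**Proof** The set $\Delta^\circ\setminus\mathcal D$ lies in finitely many hyperplanes. By Lemma 3.1, preimages of null sets under $F$ are null. Hence almost every orbit stays in $\mathcal D$ and avoids the null sets $\{\ell_\infty\circ h=0\}$. By the result just quoted, $\bigcup R_j$ has full measure.

The complement of $\Phi_j(R_j)$ in $M_j$ is the zero set of the analytic function $\prod_i\Psi_j(z)_i$. Along every orbit of $\varphi_t$ this function is positive for large $t$. So its zero set is null, and it meets each orbit in a discrete set of times that is bounded above. With Lemma 4.2 this proves i) and ii).

For large $t_0$ the set $\gamma([t_0,t_0+1])$ is compact in $\Delta^\circ$. Also $\gamma(t-k)=S^k\gamma(t)$ by Eq. 11. The first limit in iii) now follows from Lemma 3.2 ii). The second follows from Eq. 13.

For iv), each $\gamma_i$ is nonnegative and analytic on $\mathbb R$, so it has an analytic square root $x_i(t)$. Choose the signs so that $x(0)=x_0$. Write $\rho(t)=\rho(\gamma(t))$ and $\nu(t)=|(A-\rho(t)I)x(t+1)|$. This is positive because $\gamma(t+1)\in\Delta_1$. Equation 11 reads
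$$(\lambda_i-\rho(t))^2x_i(t+1)^2=\nu(t)^2x_i(t)^2 .$$
Two analytic functions on $\mathbb R$ with equal squares differ by a constant sign. Thus $(A-\rho(t)I)x(t+1)=\nu(t)Jx(t)$ for a fixed sign matrix $J$. Since Eq. 5 commutes with $J$, the claim follows. $\triangle$

**Remark 4.4** The solution is singled out by its asymptotics. Let $\eta$ be any curve with $\eta(k)=F^k(m)$ for integers $k\ge0$, with $\eta(t+1)=F(\eta(t))$ for all large $t$, and with $\eta(t)\to\epsilon_j$. Suppose that the ray through $(|d_i|^{2t}\eta_i(t))_{i\neq j}$ and the number $3^{-t}\log(1-\eta_j(t))$ converge as $t\to\infty$. Their limits are fixed by the integer times. Equation 10 then gives $\Phi_j(\eta(t))=\varphi_t\Phi_j(m)$, so $\eta(t)=\gamma(t)$ for all large $t$. $\square$

**Remark 4.5** Differentiating the product in Eq. 10 along a solution gives, for $i\ne j$,
$$\frac{\dot x_i(t)}{x_i(t)}=-\log|\lambda_i-\lambda_j|-\sum_{k\ge0}\frac{\dot\rho(t+k)}{\lambda_i-\rho(t+k)}+(\text{a term independent of }i).$$
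The first term generates the Toda flow for the exact shift $\lambda_j$. The term $k=0$ is a multiple of the field $(A-\rho I)^{-1}x$ studied by Chu and by Mahony and Absil. The interpolating flow contains one such term for every future shift. $\square$

## 5 Singularities and Closed Forms

In this section two features of $X^+$ are shown to be forced: it is singular, and it has no finite formula. Throughout, $p=1$ and
$$\text{the spectrum is real, has }n\ge3\text{ points, and is not three equally spaced points.}\tag{14}$$

**Proposition 5.1 (singularities)** *Assume Eq. 14. There is a nonempty open set of $m\in\mathcal D$ for which no continuous curve $\eta:[0,2]\to\Delta^\circ$ with $\eta(0)=m$ satisfies $\eta(t+1)=F(\eta(t))$ whenever $t\le1$ and $\eta(t)\in\mathcal D$. In particular, $F$ is not the time-one map of a continuous semiflow on the Jacobi matrices.*

**Proof** Some interior eigenvalue $\lambda_j$ differs from $(\lambda_1+\lambda_n)/2$. By symmetry suppose it is larger.

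Let $m'=(1-s)\epsilon_1+s\epsilon_n$ with $\frac12<s<1$. The point $\rho(m')$ divides $[\lambda_1,\lambda_n]$ in the ratio $s:(1-s)$. The root $\sigma$ of $\hat q_{m'}$ divides it in the ratio $s^{1/3}:(1-s)^{1/3}$, so $\sigma<\rho(m')$. Choose $s$ so that $\sigma$ is slightly below $\lambda_j$ and $\rho(m')>\lambda_j$. These conditions persist for nearby $m'\in\Delta^\circ$. By Lemma 3.1, the points $m=S(m')$ fill an open subset of $\mathcal D$ on which $\rho(m)<\lambda_j<\rho(F(m))$.

Suppose that $\eta$ exists for such an $m$. There is a first time $t_0\in(0,1)$ at which $\rho(\eta(t_0))$ is an eigenvalue, say $\lambda_i$. As $t\uparrow t_0$, Eq. 4 gives $F(\eta(t))\to\epsilon_i$. Hence $\eta(t_0+1)=\epsilon_i\notin\Delta^\circ$, a contradiction. $\triangle$

A function will be said to have a *closed form* if it is definable in the structure $\mathbb R_{\rm an,exp}$. This means that its graph is described by a first-order formula using real constants, $+$, $\times$, $<$, the real exponential, and analytic functions restricted to compact boxes. The class contains every finite expression in algebraic functions, absolute values, real exponentials and logarithms, with case distinctions allowed. It includes the Toda field, the field of Mahony and Absil, and the field of Subsection 4.1.

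This structure is o-minimal: every definable subset of $\mathbb R$ is a finite union of points and intervals (van den Dries & Miller, 1994). Consequently every definable set is a finite union of definable $C^1$ cells, and every countable definable set is finite (van den Dries, 1998).

**Theorem 5.2 (no closed form)** *Assume Eq. 14. No interpolating field in the sense of Definition 2.1 has a closed form.*

**Proof** Suppose $X$ is a definable interpolating field with domain $O$. Fix $1<j<n$ and use the notation of Subsection 4.2. By Eq. 14 the numbers $b_i$ are not all equal. Differentiating Definition 2.1 ii) shows that
$$DF(m)X(m)=X(F(m))\qquad\text{if }m\in O\cap\mathcal D\text{ and }F(m)\in O.\tag{15}$$

*Step 1: $X$ commutes with $X^+$ on $O\cap R_j$.* Almost every $m\in R_j$ has its whole forward orbit in $O$. Take such an $m$ and let $z=\Phi_j(m)$. In the logarithmic coordinates on $M_j$ put
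$$\zeta(t)=D\Psi_j(\varphi_tz)^{-1}X(\Psi_j(\varphi_tz)),$$
for those $t$ with $\Psi_j(\varphi_tz)\in O\cap R_j$.

Near $\varphi_tz$, for large $t$, one has $\Psi_j=h^{-1}\circ W$. This map is composed of exponentials, the function $\Gamma$ near $w_\infty$, and $h^{-1}$ near $0$. The last two are analytic at those points. Hence $\zeta$, restricted to large $t$, is definable.

The domain of $\zeta$ contains all large integers, and therefore contains a half-line. On that half-line $\zeta$ has period one by Eq. 15. A definable periodic function is constant. Using Eq. 15 again, $\zeta$ is constant near $t=0$. This says that $[X^+,X](m)=0$. By continuity the bracket vanishes on $O\cap R_j$.

*Step 2: $X$ is regular at a pole of $X^+$.* Work in the coordinate $w=h(u)$ on a small box $(0,\varepsilon)^{n-1}$. The hyperplanes
$$Z_l=\{\ell(B^lw)=0\},\qquad l=0,1,\dots,$$
are pairwise distinct. Each meets the box, because the $d_i$ take both signs.

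Let $K$ be the part of the box that corresponds to the complement of $O$. It is definable and null, so it is a finite union of cells of dimension at most $n-2$. Consider the definable family of hyperplanes that have a nonempty relatively open piece in $K$. Each of them contains a nonempty open subset of one of the $(n-2)$-dimensional cells. Different hyperplanes give disjoint such subsets. The family is therefore countable, and hence finite. Fix $l\ge1$ with $Z_l$ outside this family.

Let $\xi(w)=\ell(B^lw)$ and $Y=\sum(\log b_i)w_i\partial_i$. The linear forms $Y\xi$, $\ell_\infty$, and $\ell\circ B^{l'}$ for $l'\ne l$ are not multiples of $\xi$. Choose a point $w^\circ\in Z_l\setminus K$ of the box at which none of them vanishes. Near $w^\circ$, all points off $Z_l$ belong to $R_j$, and $\Gamma-2\cdot3^{-l-1}\log|\xi|$ is analytic.

The field $X^+$ moves rays as $Y$ does, and $X^+\Gamma=\Gamma\log3$. By Eq. 9,
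$$X^+=Y+(\Gamma\log3-Y\Gamma)\sum_iw_i\partial_i .$$
The term $Y\Gamma$ has a simple pole on $Z_l$, while $\Gamma$ grows only logarithmically. So near $w^\circ$ one has $|X^+|\to\infty$ as $\xi\to0$ from either side.

*Step 3: contradiction.* Suppose $X$ were transversal to $Z_l$ at a point near $w^\circ$. For a small fixed time, its flow would carry a one-sided neighbourhood of that point into a compact set away from $Z_l$, along paths in $O\cap R_j$. By Step 1 this local diffeomorphism preserves $X^+$. Then $X^+$ would be bounded on the one-sided neighbourhood, contrary to Step 2.

So $X$ is tangent to $Z_l$ near $w^\circ$, and its solution $\gamma$ through $h^{-1}(w^\circ)$ remains in $Z_l$ for small $|t|$. For these $t$, Eq. 8 and Definition 2.1 ii) give
$$\rho(\gamma(t+l))=\rho(F^l\gamma(t))=\lambda_j .$$
By analyticity $\rho\circ\gamma\equiv\lambda_j$. This contradicts $w^\circ\notin Z_0$. $\triangle$

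## 6 Multiple Shifts and Normal Matrices

In this section $p$ is arbitrary and the spectrum may be complex. A flow is built from the limit of the backward orbits. For a generic spectrum that limit is a single point, so one chart serves almost the whole phase space.

**Definition 6.1 (regular spectrum)** *The spectrum is* $p$-regular *if $q_*$ has no root in it and every extremal weight has support exactly $E$.*

Almost every spectrum, in $\mathbb R^n$ or in $\mathbb C^n$, is $p$-regular. To see this, note that $q_*$ is also the Chebyshev polynomial of the support $I$ of any extremal weight. So $q_*$ and $c$ depend only on the eigenvalues indexed by $I$. Regularity fails only if $|q_*(\lambda_i)|\in\{0,c\}$ for some such $I$ and some $i\notin I$. For fixed $I$ and $i$ this is a semialgebraic condition, and it defines a null set by Fubini's theorem. A real spectrum is $1$-regular exactly when it does not contain $(\lambda_1+\lambda_n)/2$.

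The extremal weights form the intersection of an affine subspace with the face of $\Delta$ indexed by $E$. For a regular spectrum this intersection misses the boundary of the face, so it is a single point $m^*$. For a real spectrum Eq. 3 imposes $p$ real conditions, and it follows that $|E|=p+1$. Put
$$\mu_i=\frac{c^2}{|q_*(\lambda_i)|^2}>1\quad(i\notin E),\qquad \mathcal C=\mathbb R^{|E|-1}\times(0,\infty)^{n-|E|}.$$

**Lemma 6.2 (normal form at the extremal weight)** *Let the spectrum be $p$-regular. There is an analytic chart $\chi=(s,y)$ centred at $m^*$, in which $\Delta^\circ$ corresponds to $\mathcal C$ and $F$ is the time-one map of an analytic flow $L^t$ of polynomial maps of $\mathbb R^{n-1}$. One has $y_i\circ L^t=\mu_i^ty_i$, and $L^t\to0$ locally uniformly as $t\to-\infty$.*

*If the spectrum is real and $3$ is not a product of nonnegative integer powers of the $\mu_i$, then*
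$$L^t(s,y)=\big(3^ts,\ (\mu_i^ty_i)_{i\notin E}\big).\tag{16}$$

**Proof** The map $F$ extends analytically near $m^*$ and fixes it, with inverse $S$. Its derivative multiplies the coordinate $m_i$, $i\notin E$, by $\mu_i$.

On the invariant face indexed by $E$, write $m_i\propto m_i^*e^{\theta_i}$ with $\sum m_i^*\theta_i=0$. Let $P$ be the orthogonal projection of the complex space $L^2(m^*)$ onto $\{r/q_*:\deg r<p\}$. Since $|q_*|=c$ on $E$, linearising Eq. 3 shows that the first variation of $q_m/q_*$ is $-P\theta$. By Eq. 4 the derivative of $F$ on the face is the symmetric operator
$$\theta\mapsto\theta+2\operatorname{Re}(P\theta).$$
Its quadratic form is $\|\theta\|^2+2\|P\theta\|^2$. If $P\theta=0$, then the weight $m_i^*(1+\varepsilon\theta_i)$ is extremal for small $\varepsilon$, which forces $\theta=0$. So the eigenvalues on the face lie in $(1,3]$. For a real spectrum, a dimension count shows that $P$ is the identity on functions of mean zero, so the operator is $3I$.

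Thus all eigenvalues $\nu_1,\dots,\nu_{n-1}$ of $DF(m^*)$ are real and greater than one. In a suitable norm $S$ contracts a complex neighbourhood of $m^*$, at a rate as close to $1/\nu_{\min}$ as desired.

For $i\notin E$ write $S(m)_i=m_i\alpha_i(m)$, where $\alpha_i(m^*)=1/\mu_i$. The product
$$y_i=m_i\prod_{k\ge0}\mu_i\,\alpha_i(S^km)$$
converges, has the sign of $m_i$, and satisfies $y_i\circ F=\mu_iy_i$.

Let $U$ be the operator $g\mapsto g\circ F$ on analytic germs at $m^*$, and let $\mathfrak m$ be the ideal of germs vanishing there. Choose an integer $K$ with $\nu_{\min}^K>\nu_{\max}$. For $0<\nu\le\nu_{\max}$, the operator $U-\nu$ is invertible on $\mathfrak m^K$, with the convergent inverse
$$g\mapsto\sum_{k\ge1}\nu^{k-1}\,g\circ S^k .$$
Hence every generalised $\nu$-eigenvector of $U$ on the finite-dimensional space $\mathfrak m/\mathfrak m^K$ lifts to exactly one generalised eigenfunction. The $y_i$ can therefore be completed to a chart $z=(s,y)$ whose coordinates $z_a$ are generalised eigenfunctions with eigenvalues $\nu_a$.

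A monomial $z^\alpha$ is a generalised eigenfunction with eigenvalue $\prod\nu_a^{\alpha_a}$. Let $\mathcal P_\nu$ be the finite-dimensional span of the monomials with eigenvalue $\nu$. By uniqueness of the lifts, $z_a\circ F\in\mathcal P_{\nu_a}$. So $U$ preserves each $\mathcal P_\nu$, and $\nu^{-1}U$ is unipotent on it. Define
$$U^t=\nu^t\exp\big(t\log(\nu^{-1}U)\big)\quad\text{on }\mathcal P_\nu .$$
For monomials $f$ and $g$, the identity $U^t(fg)=U^tf\cdot U^tg$ is polynomial in $t$ once the exponential factor is removed. It holds at the integers, and hence for all $t$. So $U^t$ is composition with a polynomial map $L^t$, and these maps have the stated properties.

Under the last hypothesis of the lemma, $\mathcal P_3$ is spanned by the coordinates $s$. There $U$ acts as it does on the cotangent space of the face, namely as $3I$. This gives Eq. 16. $\triangle$

**Theorem 6.3 (global normal form)** *Let $1\le p<n$, and let the spectrum, real or complex, be $p$-regular. Let*
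$$G=\{m:S^k(m)\in\Delta^\circ\text{ for all }k\ge0\}.$$
*Then:*

*i) $G$ is open and has full measure in $\Delta^\circ$.*

*ii) There is an analytic diffeomorphism $\Phi$ from $G$ onto an open subset of full measure in $\mathcal C$, such that $\Phi\circ F=L^1\circ\Phi$ on $G\cap\mathcal D$.*

*iii) The pullback $X^-$ of the generator of $L^t$ is an interpolating field for the QR algorithm with $p$ Francis shifts. Its solutions tend to $m^*$ as $t\to-\infty$.*

*iv) For almost every real spectrum, $L^t$ is the diagonal linear flow in Eq. 16.*

**Proof** The functions $\prod_i|q_m(\lambda_i)|^2$ and $\prod_i|\hat q_m(\lambda_i)|^2$ are analytic on $\Delta^\circ$ and nonzero near $m^*$. So $\mathcal D$ and $\mathcal D'$ have full measure. Since $S:\mathcal D'\to\mathcal D$ is a diffeomorphism, $G$ has full measure, and so does the domain of each $F^k$.

Choose a small neighbourhood $\mathcal U$ of $m^*$ in the chart with $S(\mathcal U)\subset\mathcal U$. Then $\mathcal U\cap\Delta^\circ\subset G$. By Lemma 3.2 every backward orbit in $G$ converges to $m^*$, and so enters $\mathcal U$. Hence $G$ is open, which proves i).

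For $m\in G$ and large $k$, define
$$\Phi(m)=L^k\chi(S^km).$$
This does not depend on $k$. By Lemma 3.1 ii) it is an injective analytic local diffeomorphism that conjugates $F$ to $L^1$. Suppose $z\in\mathcal C$ and $L^{-k}z\in\chi(\mathcal U)$. Then $z\in\Phi(G)$ as soon as $F^k$ is defined at $\chi^{-1}(L^{-k}z)$. This holds for almost every such $z$, which proves ii).

For iii), fix $m\in G$, put $z=\Phi(m)$, and take a bounded open interval $I\ni0$. Choose $k$ so large that
$$\eta_0(t)=\chi^{-1}(L^{t-k}z)$$
lies in $\mathcal U$ for all $t\in I$. This is an analytic curve in $\Delta^\circ$ with $\eta_0(0)=S^km$.

Suppose that $l<k$ and that $\eta_l:I\to\Delta$ is analytic with $\eta_l(0)=S^{k-l}m$. This point lies in $\mathcal D$. The complement of $\mathcal D$ in $\Delta$ is the zero set of a polynomial, so $\eta_l(t)\in\mathcal D$ outside a closed discrete subset of $I$. The components of $F\circ\eta_l$ are quotients of analytic functions with values in $[0,1]$. Their singularities are therefore removable, and they define an analytic curve $\eta_{l+1}:I\to\Delta$.

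The curve $\gamma=\eta_k$ equals $\Phi^{-1}(L^tz)$ outside a discrete set. It is thus independent of the choices and extends to all of $\mathbb R$. The identities in Definition 2.1 hold outside a discrete set of times, and by continuity wherever they are required. Also $\gamma(t)\to m^*$ as $t\to-\infty$, because $L^tz\to0$.

For iv), fix the eigenvalues indexed by $E$. Each $\mu_i$ is then a nonconstant rational function of $\lambda_i$ alone. Each of the countably many relations $3=\prod\mu_i^{\alpha_i}$ therefore holds only on a null set, and Lemma 6.2 applies elsewhere. $\triangle$

**Remark 6.4** No convergence as $t\to+\infty$ is claimed for $X^-$. For $p=1$ and a real spectrum, the two flows deal with Proposition 5.1 in opposite ways. If $\rho(\gamma(t_0))=\lambda_i$ along a solution of $X^+$, then $\gamma_i(t_0)=0$ by Eq. 11, and the solution never reaches an eigenvector in finite time. If this happens along a solution of $X^-$ at a point of $\Delta^\circ$, then $\gamma(t_0+1)=\epsilon_i$. That solution visits an eigenvector in finite time and leaves it again, as the complete solutions of Mahony and Absil do. $\square$

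## 7 Conclusions

The Toda interpretation of the QR algorithm has a counterpart for the Rayleigh shift on every real spectrum, and for Francis shifts on normal matrices with generic spectrum. In both cases the algorithm is the time-one map of a Lax equation defined almost everywhere, whose solutions are analytic for all time. What makes this possible is that the new iterate determines the shift that produced it. For the Rayleigh shift and a real spectrum, apart from the small cases excluded in Eq. 14, such an equation must be singular and cannot have a closed form.

The method uses normality and the variational description of the Francis shifts. It does not cover Wilkinson's shift or nonnormal matrices, where the Rayleigh quotient iteration can fail on open sets (Batterson & Smillie, 1990). It also remains open whether, for $p>1$, there is always an interpolating flow whose solutions converge in forward time.
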